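# The minimal degree of a minor component flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cubic gradient flow of Manton, Helmke and Mareels finds the $p$ minor components of an $n\times n$ symmetric matrix $C$, provided a parameter exceeds the $p$th smallest eigenvalue. This paper examines how far that result can be improved among polynomial flows which are affine in $C$, with $p<n$. Degree three is shown to be minimal for exponentially convergent flows which use $C$ only through $CX$ and $\operatorname{tr}C$, once $n$ is large relative to $p$. The spectral condition, by contrast, can be removed: a self-tuning cubic gradient flow, which uses $\operatorname{tr}C$, works for every symmetric matrix. For a gradient flow which uses only $CX$ to do the same, degree five is necessary and sufficient. Finally, no gradient flow of any degree has uniformly bounded limits on the class of matrices handled by the original flow.

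*Keywords:* Minor components; Gradient flow; Penalty function; Degree lower bound; Nonsingular bilinear map

## 1. Introduction

A minor component flow is a differential equation on $\mathbb R^{n\times p}$ whose generic solutions converge to eigenvectors belonging to the $p$ smallest of the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of a symmetric matrix $C$. Manton, Helmke and Mareels [13] introduced the example

$$\dot X=-CXN+\mu X(N-X^{\mathrm T}X),\tag{1}$$

where $\mu>0$ and $N$ is diagonal with distinct positive entries. They proved that it works on the class $\mathscr C_\mu$ of matrices whose eigenvalues are distinct, differ from $\mu$, and satisfy $\lambda_p<\mu$. If $\lambda_p>\mu$, at least one column generically converges to zero.

Flow (1) has four attractive features. It is polynomial, so no inverse is needed. It is affine in $C$, so an unbiased sample of $C$ gives an unbiased sample of the vector field, as stochastic approximation requires. It is a gradient flow, so general purpose optimisation methods can be applied to its cost function. Lastly, it is *matrix-free*, meaning that $C$ enters only through the product $CX$.

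This paper keeps the first two features, takes $p<n$, and asks whether the degree can be lowered, the class enlarged, or the output normalised. There are four answers.

1. **The degree cannot be lowered.** If $n$ is large relative to $p$, no quadratic flow built from $X$, $CX$ and $\operatorname{tr}C$ is an exponentially convergent minor component flow for $\mathscr C_\mu$, or for any other non-empty open class invariant under orthogonal conjugation (Theorem 7). The flow need not be a gradient flow.

2. **The class can be enlarged to all symmetric matrices.** For any $\varepsilon>0$ and $p/n\le\theta<1$, the cubic gradient flow
$$\dot X=-CXN+X\big(\mu(X)N-X^{\mathrm T}X\big),\qquad \mu(X)=\varepsilon+\frac{\operatorname{tr}C}{n}+\theta\,\frac{\operatorname{tr}\{NX^{\mathrm T}X\}}{\operatorname{tr}N^2},\tag{2}$$
works for every symmetric $C$ (Theorem 9). For $n\ge2p$, $\theta=\frac12$ and distinct eigenvalues, its asymptotic rate equals the best that any tuning of $\mu$ achieves in (1) (Proposition 10).

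3. **Without the trace, this costs exactly two degrees.** A matrix-free gradient flow which works for every symmetric $C$ has degree at least five (Theorem 12). The bound is attained (Theorem 13) by
$$\dot X=XN-\tfrac12\big(CXX^{\mathrm T}X+XX^{\mathrm T}CX\big)-X(X^{\mathrm T}X)^2.\tag{3}$$

4. **The output cannot be normalised.** No gradient flow for $\mathscr C_\mu$, of any degree, has orthonormal or even uniformly bounded limits (Theorem 14).

None of the lower bounds assumes any symmetry of the flow. This matters most for the first, which is easy for orthogonally equivariant flows because they are odd in $X$. The general case is proved using the K-theory of real projective space.

The closest earlier work is as follows. The principal subspace and component flows of Oja [14] and Xu [16] are cubic and require positive definiteness; see [18] for a convergence analysis. Later polynomial cost functions also carry spectral conditions. The weighted trace penalty of Gao, Li and Shen [8] needs an upper bound on $\lambda_p$, and the orbital minimisation cost needs a semi-definite matrix or a known shift [15]. Yoshizawa [17] has recently studied the bifurcations through which (1) loses its columns. Further dual purpose rules appear in [9] and in [10], where the cost is not polynomial.

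Tuning can already be avoided if the gradient property is given up. In the spirit of Chen and Amari [6], the landing flow [7] for Brockett's cost [5] is cubic and matrix-free, and it approaches orthonormal eigenvectors whatever the spectrum. Theorems 12 and 14 show that gradient flows cannot match it. No earlier degree lower bounds of the present kind appear to be known.

Section 2 fixes the definitions. Sections 3 to 6 prove the four results in turn, and Section 7 concludes. The topological lemma is proved in Appendix A.

## 2. Polynomial minor component flows

### 2.1. Definitions and assumptions

Three assumptions are in force throughout.

- A1. The dimensions satisfy $n>p\ge1$, and $C\in\mathbb R^{n\times n}$ is symmetric.
- A2. Every flow $\dot X=F(X,C)$ is polynomial in $X\in\mathbb R^{n\times p}$ and affine in $C$. Its *degree* is its degree in $X$.
- A3. The matrix $N=\operatorname{diag}\{N_1,\dots,N_p\}$ satisfies $N_1>\dots>N_p>0$.

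The columns of $X$ are written $x_1,\dots,x_p$. The matrix $X$ is called a *minor frame* of $C$ if its columns are non-zero, mutually orthogonal eigenvectors whose eigenvalues are $\lambda_1,\dots,\lambda_p$ in some order. The next definition is that of [13].

**Definition 1** (*Minor component flow*). A flow is a minor component flow for a class $\mathscr C$ if, for each $C\in\mathscr C$, every solution exists for all $t\ge0$ and converges, and the limit is a minor frame for almost every initial condition.

An equilibrium is *exponentially stable* if all eigenvalues of the linearisation have negative real part. Such an equilibrium attracts an open set, so for a minor component flow it is a minor frame.

Gradients refer to the inner product $\langle A,B\rangle=\operatorname{tr}\{B^{\mathrm T}A\}$. If $F=-\operatorname{grad}f$, the cost is normalised by $f(0,C)=0$. It then has the form

$$f(X,C)=P(X)+\operatorname{tr}\{CM(X)\},\tag{4}$$

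where $P$ is a polynomial, $M$ is a symmetric matrix of polynomials, and both vanish at the origin.

A flow is *matrix-free* if $F(X,C)=\Phi(X,CX)$ for a polynomial map $\Phi$. Since $f(X,C)=-\int_0^1\langle F(sX,C),X\rangle\,ds$, the cost of a matrix-free gradient flow depends only on $X$ and $CX$. Hence

$$X^{\mathrm T}w=0\quad\Longrightarrow\quad w^{\mathrm T}M(X)w=0.\tag{5}$$

### 2.2. Two facts about gradient flows

The first lemma is used for the constructions and the second for the lower bounds.

**Lemma 2.** *Let $f$ be a polynomial with compact sub-level sets. Every solution of $\dot X=-\operatorname{grad}f$ exists for all $t\ge0$ and converges to a critical point. For almost every initial condition, the Hessian at the limit is positive semi-definite.*

**Proof.** Solutions are bounded, and bounded solutions of analytic gradient flows converge [12]. For a $C^1$ map with everywhere invertible derivative, the points whose orbits converge to a fixed point having an eigenvalue of modulus greater than one form a null set [11]. Apply this to the time-one map. □

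**Lemma 3.** *Suppose the gradient flow of (4) is a minor component flow for a class containing $C$.*

1. *The cost $f(\cdot,C)$ attains its infimum $\varphi(C)$, and all solutions starting in some non-empty open set converge to global minimisers. In particular, some global minimiser is a minor frame.*
2. *Every global minimiser is a limit of minor frames.*

**Proof.** A polynomial has finitely many critical values. Every solution descends to a critical point, so the least critical value is the infimum. The points where $f$ lies below all other critical values form the required open set.

A local minimiser of an analytic function is a Lyapunov stable equilibrium of its negative gradient flow [1]. Generic solutions starting near it therefore converge to minor frames near it, which proves the second part. □

## 3. The non-existence of quadratic flows

The argument has two stages. First, all but a bounded number of the scalar components of a quadratic flow are shown to have a special skew-symmetric form. Non-singularity of the linearisation then yields bilinear maps which cannot exist for large $n$.

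Set $c=p(p+1)/2$ and $r=3(p+1)c^2$.

### 3.1. Two preparatory lemmas

For $Z\subset\mathbb R^{n\times p}$, let $\mathcal I(Z)$ be the space of affine functions vanishing on $Z$. The next lemma is an elementary relative of Castelnuovo's classical bound on the number of quadrics containing a projective variety.

**Lemma 4** (*Quadrics*). *Let $Z_1,Z_2,Z_3$ be non-empty smooth submanifolds of codimension $c$ such that the sum $\mathcal I(Z_1)+\mathcal I(Z_2)+\mathcal I(Z_3)$ is direct. The polynomials of degree at most two which vanish on all three form a space of dimension at most $3c^2$.*

**Proof.** Homogenise, so that these polynomials become quadratic forms $q$ on $\mathbb R^{1+np}$ and affine functions become linear forms. Each $q$ vanishes on the cone $\hat Z_k=\{s(1,X):s>0,\ X\in Z_k\}$, which has codimension $c$. The linear span $\mathcal H_k$ of this cone is the common kernel of the forms in $\mathcal I(Z_k)$.

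Fix a point of $\hat Z_k$. Choose at most $c$ points $z_i\in\hat Z_k$ which, together with the tangent space at the fixed point, span $\mathcal H_k$. The differential $dq(z_i)$ annihilates the tangent space at $z_i$, so it lies in a fixed space of dimension $c$. Thus at most $c^2$ linear conditions on $q$ make every $dq(z_i)$ zero.

Under these conditions, $q(z+\sum t_iz_i)=q(z)=0$ for all $z\in\hat Z_k$. The points $z+\sum t_iz_i$ cover a non-empty open subset of $\mathcal H_k$, so $q$ vanishes on $\mathcal H_k$.

At most $3c^2$ conditions therefore force $q$ to vanish on $\mathcal H_1$, $\mathcal H_2$ and $\mathcal H_3$. Take linear coordinates which include bases of the three spaces $\mathcal I(Z_k)$. Every monomial of $q$ must then contain a coordinate from each of three disjoint groups. As $q$ is quadratic, $q=0$. □

**Lemma 5** (*Bilinear maps*). *Let $n>r$. For $j=1,\dots,J$, let $\beta_j:E_j\times\mathbb R^{m+1}\to\mathbb R^n$ be bilinear, with $\dim E_j\ge n-r$. If for every $v\ne0$ at least one of the maps $\beta_j(\cdot,v)$ is injective, then*

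$$\lfloor m/2\rfloor\le J(r+1)\log_2(2n).$$

The proof is in Appendix A.

### 3.2. The structure of a quadratic flow

Two further assumptions are made in this section only.

- A4. The flow has the form $F(X,C)=\Phi(X,CX,\operatorname{tr}C)$ with $\Phi$ polynomial.
- A5. It is a minor component flow for a non-empty open class $\mathscr C$ invariant under orthogonal conjugation, and it has an exponentially stable equilibrium for every $C\in\mathscr C$.

Flow (1) satisfies both, with $\mathscr C=\mathscr C_\mu$ [13, Proposition 5 and Theorem 10].

**Proposition 6** (*Skew form*). *Assume A4 and A5 hold, $F$ has degree at most two, and $n\ge(2\,p!+1)cp$. Then there exist a matrix in $\mathscr C$ with distinct eigenvalues, whose trace is denoted by $\tau$, a subspace $E\subset\mathbb R^{n\times p}$ of codimension at most $r$, and skew-symmetric matrices $\Omega_1(\ell),\dots,\Omega_p(\ell)$ depending linearly on $\ell\in E$, such that*

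$$\langle\ell,F(X,C)\rangle=\sum_{i=1}^p\big(\Omega_i(\ell)x_i\big)^{\mathrm T}Cx_i\tag{6}$$

*for all $\ell\in E$, all $X$, and all $C$ with trace $\tau$.*

**Proof.** Separate $F$ into parts homogeneous in $X$ and in $C$. This shows that $\Phi(X,Y,\tau)$ may be taken to have degree at most two in $(X,Y)$ and to be affine in $Y$.

*Step 1: choice of spectra.* Take a matrix in $\mathscr C$ with distinct eigenvalues, and let $\tau$ be its trace. Its lowest $p$ eigenvalues can be perturbed freely, with $\lambda_n$ adjusted to preserve the trace. A generic choice gives simple spectra $\sigma_0,\dots,\sigma_p$ of matrices in $\mathscr C$, all with sum $\tau$, having the following property. If each diagonal matrix $\Lambda_j$ lists the lowest $p$ members of $\sigma_j$, in any order, then $\Lambda_0,\dots,\Lambda_p$ are affinely independent.

*Step 2: manifolds of equilibria.* Fix $j$. Submanifolds $Z_1,\dots,Z_{2\,p!+1}$ of codimension $c$ are constructed inductively so that the sum of the spaces $\mathcal I(Z_k)$ is direct. Each of these spaces has dimension at most $c$, since its elements are determined by their linear parts and these annihilate a tangent space.

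Write the elements of $\sum_{i<k}\mathcal I(Z_i)$ as $a+\langle B,X\rangle$. The columns of all the matrices $B$ span a space $W$ of dimension at most $(k-1)cp\le n-p$. Choose $C_0$ with spectrum $\sigma_j$ and with its lowest $p$ eigenvectors orthogonal to $W$.

Let $X_0$ be an exponentially stable equilibrium for $C_0$. It is a minor frame, so $X_0=V_0S_0$, where $V_0$ has orthonormal columns and $S_0$ is diagonal and invertible. Moreover $C_0V_0=V_0\Lambda$, where $\Lambda$ lists the lowest $p$ members of $\sigma_j$ in some order.

For $V$ near $V_0$ with orthonormal columns, choose an orthogonal $Q(V)$, smoothly in $V$, with $Q(V)V_0=V$ and $Q(V_0)=I$. By the implicit function theorem, $X_0$ continues smoothly to an exponentially stable equilibrium for $Q(V)C_0Q(V)^{\mathrm T}$. This is a minor frame close to $X_0$, so it equals $VS(V)$ with $S(V)$ diagonal and invertible.

Let $Z_k$ be the set of these equilibria. Normalising the columns recovers $V$, so $Z_k$ is a submanifold with the dimension $np-c$ of the Stiefel manifold. By construction,

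$$\Phi(X,X\Lambda,\tau)=0\qquad\text{for }X\in Z_k.\tag{7}$$

To check directness, suppose an element $a+\langle B,X\rangle$ of $\sum_{i<k}\mathcal I(Z_i)$ vanishes on $Z_k$. The columns of $B$ are orthogonal to those of $V_0$, so evaluation at $X_0$ gives $a=0$. Suppose a column $b_i$ of $B$ is non-zero. Replace the column $v_i$ of $V_0$ by $v_i\cos t+(b_i/\|b_i\|)\sin t$. The resulting $V$ has orthonormal columns, and

$$\langle B,VS(V)\rangle=S_{ii}(V)\,\|b_i\|\sin t\ne0$$

for small $t\ne0$. This is a contradiction, so $B=0$.

*Step 3: counting components.* Three of the $2\,p!+1$ manifolds share the same ordering $\Lambda=\Lambda_j$. By (7) and Lemma 4, the polynomial $\langle\ell,\Phi(X,X\Lambda_j,\tau)\rangle$ is identically zero for all $\ell$ in a subspace of codimension at most $3c^2$. Let $E$ be the intersection of these subspaces over $j=0,\dots,p$.

For $\ell\in E$, write

$$\langle\ell,\Phi(X,Y,\tau)\rangle=a_0(X)+\sum_{i=1}^pa_i(X)^{\mathrm T}y_i,$$

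where $a_1,\dots,a_p$ are affine. With $Y=X\Lambda$, this expression is affine in the diagonal matrix $\Lambda$ and vanishes at $\Lambda_0,\dots,\Lambda_p$. By Step 1 it vanishes for every diagonal $\Lambda$. Hence $a_0=0$ and $a_i(X)^{\mathrm T}x_i=0$ identically. Comparing coefficients gives $a_i(X)=\Omega_ix_i$ with $\Omega_i$ skew-symmetric, which is (6). □

### 3.3. The lower bound

**Theorem 7** (*Degree three is minimal*). *For every $p$ there is an $n_0(p)$ such that, if $n\ge n_0(p)$, every flow satisfying A4 and A5 has degree at least three.*

**Proof.** Suppose the degree is at most two. Take $n>r$ large enough for Proposition 6 to apply. Let $C$ have trace $\tau$, and suppose $Cx_i=\rho_ix_i$ for each $i$. Differentiating (6) and using skew-symmetry gives

$$\langle\ell,\mathscr DF(X,C)\xi\rangle=\sum_{i=1}^p\big(\Omega_i(\ell)x_i\big)^{\mathrm T}(C-\rho_iI)\xi_i.$$

At an exponentially stable equilibrium, $\mathscr DF$ is invertible. At such a point, therefore,

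$$\ell\in E\ \text{ and }\ \Omega_i(\ell)x_i=0\text{ for all }i\quad\Longrightarrow\quad\ell=0.\tag{8}$$

Fix orthonormal vectors $u_2,\dots,u_p$, and let $\mathcal H$ be their orthogonal complement, of dimension $n-p+1$. For each permutation $\pi$ of $\{1,\dots,p\}$, put $k=\pi^{-1}(1)$ and define

$$E_\pi=\{\ell\in E:\Omega_i(\ell)u_{\pi(i)}=0\text{ for all }i\ne k\},\qquad\beta_\pi(\ell,v)=\Omega_k(\ell)v,$$

where $\ell\in E_\pi$ and $v\in\mathcal H$. Then $\dim E_\pi\ge np-r-(p-1)n=n-r$.

Given a unit vector $u_1\in\mathcal H$, choose $C\in\mathscr C$ with trace $\tau$, distinct eigenvalues, and lowest eigenvectors $u_1,\dots,u_p$. An exponentially stable equilibrium for $C$ has $x_i$ equal to a non-zero multiple of $u_{\pi(i)}$, for some $\pi$. By (8), $\beta_\pi(\cdot,u_1)$ is injective.

Lemma 5 now gives

$$\lfloor(n-p)/2\rfloor\le p!\,(r+1)\log_2(2n).$$

Since $r$ depends only on $p$, this fails for all large $n$. □

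## 4. A self-tuning cubic flow

### 4.1. Motivation

Rescaling $X$ by $\sqrt\mu$ turns (1) into the negative gradient flow of

$$h_\mu(X)=\tfrac12\operatorname{tr}\{(C-\mu I)XNX^{\mathrm T}\}+\tfrac14\|X^{\mathrm T}X\|^2,$$

where the norm is the Frobenius norm. For covariance matrices, the choice $\mu=\varepsilon+\operatorname{tr}C$ exceeds $\lambda_p$, but it fails for indefinite matrices. The idea behind (2) is that the columns which have already grown measure how far their eigenvalues lie below $\mu$. Positive feedback from their lengths raises $\mu$ until the remaining columns grow too.

Put $\bar\lambda=\operatorname{tr}C/n$ and $y(X)=\operatorname{tr}\{NX^{\mathrm T}X\}$. Flow (2) is the negative gradient flow of

$$f(X)=h_{\varepsilon+\bar\lambda}(X)-\frac{\theta\,y(X)^2}{4\operatorname{tr}N^2}.$$

For any fixed $X_0$, completing the square gives

$$f(X)=h_{\mu(X_0)}(X)-\frac{\theta\,(y(X)-y(X_0))^2}{4\operatorname{tr}N^2}+\text{constant}.\tag{9}$$

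### 4.2. Critical points and convergence

The following lemma extends [13, Proposition 5] to repeated eigenvalues and arbitrary $\mu$. Write $a_+=\max\{a,0\}$.

**Lemma 8.** *Let $\mu\in\mathbb R$. A critical point of $h_\mu$ with positive semi-definite Hessian has orthogonal columns, with $Cx_i=\lambda_ix_i$ and $\|x_i\|^2=N_i(\mu-\lambda_i)_+$.*

**Proof.** With $G=X^{\mathrm T}X$, the critical point equation is $(\mu I-C)XN=XG$. As in [13], it implies that $X^{\mathrm T}(\mu I-C)XN=G^2$ is symmetric. Thus $X^{\mathrm T}(\mu I-C)X$ commutes with $N$ and is diagonal, and hence $G=\operatorname{diag}\{g_1,\dots,g_p\}$. Each non-zero column is then an eigenvector, with an eigenvalue $\rho_i$ satisfying $g_i=N_i(\mu-\rho_i)$.

The second derivative of $h_\mu$ along any curve through $X$ is non-negative. Multiplying $X$ on the right by a rotation through angle $t$ in the coordinates $i<j$ changes $h_\mu$ by

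$$\tfrac12(N_i-N_j)\big(g_i^2/N_i-g_j^2/N_j\big)\sin^2t.$$

So $g_i^2/N_i$ is non-increasing in $i$. The non-zero columns are therefore the first $k$, for some $k$, and $g_1>\dots>g_k$.

Normalise these columns and extend them to an orthonormal eigenbasis $u_1,\dots,u_n$, with eigenvalues $\rho_1,\dots,\rho_n$. For $i\le k$ and $j>i$, multiplying $X$ on the left by a rotation in the plane of $u_i$ and $u_j$ changes $h_\mu$ by

$$\tfrac12(N_ig_i-N_jg_j)(\rho_j-\rho_i)\sin^2t,$$

where $N_jg_j=0$ for $j>k$. Hence $\rho_i\le\rho_j$, and so $\rho_i=\lambda_i$ for $i\le k$.

If $k<p$, replacing column $k+1$ by $tu_j$ with $j>k$ changes $h_\mu$ by $\frac12N_{k+1}(\rho_j-\mu)t^2+\frac14t^4$. Therefore $\lambda_{k+1}\ge\mu$. □

Define $\omega_i=\theta N_i^2/\operatorname{tr}N^2$. For $\theta\ge0$, these weights are non-increasing and sum to $\theta$.

**Theorem 9** (*Self-tuning flow*). *Let $\varepsilon>0$ and $\theta\ge0$. Flow (2) is a minor component flow for the class of all symmetric matrices if and only if*

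$$\theta<1\qquad\text{and}\qquad\omega_1+\dots+\omega_{p-1}\ge\frac{p-1}{n}.\tag{10}$$

*In particular, this holds whenever $p/n\le\theta<1$.*

**Proof.** Assume (10). Since $y(X)^2\le\|X^{\mathrm T}X\|^2\operatorname{tr}N^2$, the quartic part of $f$ is at least $\frac14(1-\theta)\|X^{\mathrm T}X\|^2$. Hence Lemma 2 applies.

Let $X$ be a critical point of $f$ with positive semi-definite Hessian, and put $\mu=\mu(X)$. By (9), $X$ is also a critical point of $h_\mu$ with positive semi-definite Hessian. Substituting the lengths from Lemma 8 into the definition of $\mu(X)$ gives

$$\mu=\varepsilon+\bar\lambda+\sum_{i=1}^p\omega_i(\mu-\lambda_i)_+.\tag{11}$$

Chebyshev's sum inequality and (10) imply that

$$\sum_{i<p}\omega_ia_i\ge\frac1n\sum_{i<p}a_i\qquad\text{whenever }a_1\ge\dots\ge a_{p-1}\ge0.\tag{12}$$

If $\mu\le\lambda_p$, then

$$\mu-\bar\lambda=\frac1n\sum_{i=1}^n(\mu-\lambda_i)\le\frac1n\sum_{i<p}(\mu-\lambda_i)_+\le\sum_{i<p}\omega_i(\mu-\lambda_i)_+=\mu-\bar\lambda-\varepsilon,$$

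which is impossible. Thus $\mu>\lambda_p$, and $X$ is a minor frame by Lemma 8.

Conversely, suppose an equilibrium is a minor frame, with eigenvalues $\rho_i$. Then $\|x_i\|^2=N_i(\mu-\rho_i)>0$, so

$$\mu>\lambda_p,\qquad(1-\theta)\mu=\varepsilon+\bar\lambda-\sum_i\omega_i\rho_i.$$

Taking $C=0$ forces $\theta<1$. Next let $C$ have $p-1$ eigenvalues equal to $-T<0$ and all others zero. Then

$$0<\varepsilon+T\big(\omega_1+\dots+\omega_{p-1}-(p-1)/n\big),$$

and letting $T\to\infty$ gives (10).

The last assertion follows from $\omega_1+\dots+\omega_{p-1}\ge(p-1)\theta/p$. □

### 4.3. Convergence rate

The smallest eigenvalue of the Hessian at the limit gives the asymptotic rate, and the largest limits the step size of an explicit discretisation. Put $N_j=0$ for $j>p$, and define

$$\gamma=\min_{i\le p}(N_i-N_{i+1})(\lambda_{i+1}-\lambda_i),\qquad\Gamma=N_1(\lambda_n-\lambda_1).$$

**Proposition 10** (*Comparison with the best tuning*). *Let $n\ge2p$, $\theta=\frac12$ and $\varepsilon>0$, and let $C$ have distinct eigenvalues. At almost every limit of (2), the Hessian has smallest eigenvalue $\gamma$ and largest eigenvalue at most $4\Gamma+4N_1\varepsilon$. At the stable equilibria of (1), both $\gamma$ and $\Gamma$ are eigenvalues of the Hessian, whichever positive $\mu>\lambda_p$ is used.*

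**Proof.** Put $g_i=N_i(\mu-\lambda_i)$. By [13, Proposition 6], the Hessian eigenvalues for (1) are

$$(N_i-N_j)(\lambda_j-\lambda_i)\quad(i\le p,\ i<j\le n),\qquad g_i+g_j\quad(i\le j\le p).$$

The first family has minimum $\gamma$ and maximum $\Gamma$, which proves the last assertion. The same list holds for $h_\mu$ with any real $\mu>\lambda_p$, because its flow is (1) with matrix $C+(1-\mu)I$ and parameter $1$.

By (9), the Hessian form of $f$ is that of $h_\mu$ minus $\langle XN,\xi\rangle^2/\operatorname{tr}N^2$. The matrix $XN$ lies in the invariant subspace of column rescalings, on which the Hessian of $h_\mu$ is $\operatorname{diag}\{2g_i\}$. Only this block changes. By the Cauchy–Schwarz inequality, it still lies between $\operatorname{diag}\{g_i\}$ and $\operatorname{diag}\{2g_i\}$. Every eigenvalue outside the first family therefore lies in $[g_p,2g_1]$.

By (11) and (12),

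$$\tfrac12(\mu-\lambda_p)=\varepsilon+\bar\lambda-\lambda_p+\sum_{i<p}\omega_i(\lambda_p-\lambda_i)\ge\frac1n\sum_{j>p}(\lambda_j-\lambda_p)\ge\tfrac12(\lambda_{p+1}-\lambda_p).$$

Hence $g_p\ge\gamma$. Also, (11) gives $\frac12(\mu-\lambda_1)\le\varepsilon+\bar\lambda-\lambda_1$, so $2g_1\le4\Gamma+4N_1\varepsilon$. □

## 5. Matrix-free gradient flows

### 5.1. The lower bound

Let $\mathscr P$ denote the positive definite matrices with distinct eigenvalues. The cost of (1) is a weighted Rayleigh quotient plus a penalty term. The next proposition implies that no fixed polynomial penalty, however high its degree, makes such a cost work on all of $\mathscr P$.

**Proposition 11.** *Suppose the gradient flow of (4) is matrix-free and is a minor component flow for $\mathscr P$. Then:*

1. *$M(X)$ is positive semi-definite for every $X$;*
2. *if $X$ is a global minimiser for some $C\in\mathscr P$, then $w^{\mathrm T}M(X)w>0$ for every non-zero $w$ in the column space of $X$;*
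3. *$M$ has degree at least four.*

**Proof.** (1) Given a unit vector $w$, choose $C\in\mathscr P$ with $w$ as its top eigenvector. For $t\ge0$, the matrices $C$ and $C+tww^{\mathrm T}$ have the same minor frames. These frames are orthogonal to $w$, so by (5) the two costs agree on them. Lemma 3 gives $\varphi(C+tww^{\mathrm T})=\varphi(C)$. Thus

$$f(X,C)+t\,w^{\mathrm T}M(X)w\ge\varphi(C)$$

for all $X$ and all $t\ge0$, which forces $w^{\mathrm T}M(X)w\ge0$.

(2) Suppose $w^{\mathrm T}M(X)w=0$ for a unit vector $w$ in the column space, and put $C_t=C+tww^{\mathrm T}$. By part (1), $f(\cdot,C_t)\ge f(\cdot,C)$ with equality at $X$. So $X$ is a global minimiser for every $C_t$ with $t\ge0$.

The discriminant of $C_t$ is a polynomial in $t$ which is non-zero at $t=0$. Hence $C_t\in\mathscr P$ for large $t$. By Lemma 3(2), the columns of $X$ are orthogonal to the top eigenvector of $C_t$, whose direction tends to that of $w$. Therefore $X^{\mathrm T}w=0$, a contradiction.

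(3) Suppose $\deg M\le3$. For fixed $w\ne0$, the polynomial $w^{\mathrm T}M(X)w$ is non-negative and vanishes at the origin, so it is a positive semi-definite quadratic form. By (5), it equals $w^{\mathrm T}XK_wX^{\mathrm T}w$ for some symmetric $p\times p$ matrix $K_w$.

Part (1) and (5) also show that $M(xa^{\mathrm T})$ is a multiple of $xx^{\mathrm T}$. Hence $a^{\mathrm T}K_wa$ takes the same value for all $w$ not orthogonal to $x$. Since $x$ and $a$ are arbitrary, $K_w=K$ is independent of $w$. Thus $M(X)=XKX^{\mathrm T}$. Applying part (2) to a minimising minor frame shows that $K$ is positive definite.

Let $B=\operatorname{grad}P(0)$. Choose $C\in\mathscr P$ whose top eigenvector $w$ satisfies $w^{\mathrm T}B\ne0$ unless $B=0$. Let $X_t$ be a minimising minor frame for $C+tI$. Since

$$0\ge f(X_t,C+tI)\ge\varphi(C)+t\operatorname{tr}\{X_tKX_t^{\mathrm T}\},$$

it follows that $X_t\to0$ as $t\to\infty$. Pre-multiply the critical point equation

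$$\operatorname{grad}P(X_t)+2(C+tI)X_tK=0$$

by $w^{\mathrm T}$ and let $t\to\infty$. This gives $w^{\mathrm T}B=0$, so $B=0$.

The origin is thus a critical point as well. For large $t$, however, $f(\cdot,C+tI)$ is strictly convex on the unit ball and has at most one critical point there. So $X_t=0$, which is not a minor frame. □

**Theorem 12** (*Degree five is necessary*). *Suppose a matrix-free gradient flow of degree $D$ is a minor component flow for all symmetric matrices with distinct eigenvalues. Then $D\ge5$. Moreover, for each such $C$ there is a $\kappa>0$ such that, for all large $t$, every global minimiser for $C-tI$ satisfies*

$$\|X\|\ge\kappa\,t^{1/(D-3)}.\tag{13}$$

**Proof.** Let $k=\deg M\ge4$ and $d=\deg P$. Because $M$ is positive semi-definite, $\operatorname{tr}M$ also has degree $k$, and its leading form is positive at some $X_0$.

If $d\le k$, the coefficient of $s^k$ in $f(sX_0,C-tI)$ is negative for large $t$. The cost is then unbounded below, contradicting Lemma 3. Hence $d>k$. The cost has degree $d$ and is bounded below, so $d$ is even. Therefore $d\ge6$ and $D=d-1\ge5$.

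There are constants $a,b>0$ such that $f(sX_0,C-tI)\le as^d-bts^k$ for all $t\ge0$ and all large $s$. For large $t$, the choice $s^{d-k}=bt/(2a)$ gives $\varphi(C-tI)\le-\frac12bts^k$. On the other hand, any global minimiser $X$ satisfies

$$\varphi(C-tI)\ge\varphi(C)-t\operatorname{tr}M(X)\ge\varphi(C)-a't(1+\|X\|^k)$$

for a constant $a'$. So $\|X\|$ is at least a constant multiple of $s$ for large $t$. Since $d-k\le D-3$, (13) follows. □

### 5.2. Flows attaining the bound

Proposition 11 suggests taking $M(X)$ proportional to $(XX^{\mathrm T})^2$, a term which also occurs in Xu's reconstruction error [16]. For an integer $m\ge1$, define

$$f(X)=\tfrac14\operatorname{tr}\{C(XX^{\mathrm T})^2\}+\tfrac1{2m+4}\operatorname{tr}\{(X^{\mathrm T}X)^{m+2}\}-\tfrac12\operatorname{tr}\{NX^{\mathrm T}X\}.\tag{14}$$

With $G=X^{\mathrm T}X$ and $H=X^{\mathrm T}CX$, its negative gradient flow is

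$$\dot X=XN-\tfrac12(CXG+XH)-XG^{m+1}.\tag{15}$$

This flow is matrix-free and has degree $D=2m+3$. The case $m=1$ is (3).

**Theorem 13** (*Degree five is sufficient*). *Flow (15) is a minor component flow for all symmetric matrices. Almost every limit satisfies $Cx_i=\lambda_ix_i$, and $g_i=\|x_i\|^2$ is the unique positive solution of*

$$N_i/g_i-g_i^m=\lambda_i.\tag{16}$$

*These limits are exponentially stable if $\lambda_1<\dots<\lambda_{p+1}$. The exponent in (13) is attained for every odd $D\ge5$.*

**Proof.** The middle term of (14) dominates for large $X$, so Lemma 2 applies.

*Critical points.* Pre-multiplying the equilibrium equation by $X^{\mathrm T}$ gives

$$GN=\tfrac12(HG+GH)+G^{m+2}.$$

The right-hand side is symmetric, so $G$ commutes with $N$ and is diagonal. The off-diagonal entries now read $(g_i+g_j)H_{ij}=0$. Since $H_{ij}=0$ whenever $g_i=0$, the matrix $H$ is diagonal too. By (15), each non-zero column is an eigenvector, and its eigenvalue is $\rho_i=N_i/g_i-g_i^m$.

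*No column vanishes.* Suppose now that the Hessian is positive semi-definite. If $x_i=0$, replace it by $tw$, where $w$ is a unit vector orthogonal to all the columns. The cost changes by $-\frac12N_it^2+O(t^4)$, which is impossible.

*Ordering.* Let $R(t)=e^{t\Omega}$ be the rotation through angle $t$ in the coordinates $i<j\le p$. Then

$$f(XR(t))-f(X)=\tfrac12(N_i-N_j)(g_i-g_j)\sin^2t,\tag{17}$$

so $g_i\ge g_j$. If equality held, $X\Omega$ would lie in the kernel of the semi-definite Hessian. But $\operatorname{grad}f(XR)=X(NR-RN)$, whose derivative at $t=0$ is $X(N\Omega-\Omega N)\ne0$. Hence $g_1>\dots>g_p>0$.

Extend the normalised columns to an orthonormal eigenbasis $u_1,\dots,u_n$ with eigenvalues $\rho_j$, and put $g_j=0$ for $j>p$. A rotation on the left in the plane of $u_i$ and $u_j$ changes $f$ by

$$\tfrac14(g_i^2-g_j^2)(\rho_j-\rho_i)\sin^2t.\tag{18}$$

Thus $\rho_i\le\rho_j$ whenever $i\le p$ and $j>i$, so $\rho_i=\lambda_i$ for $i\le p$. The left-hand side of (16) decreases strictly from $+\infty$ to $-\infty$, so the solution is unique.

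*Exponential stability.* The singular values of $X$ are distinct and positive. The singular value decomposition $USR^{\mathrm T}$ therefore provides smooth local coordinates, in which

$$f=\tfrac14\operatorname{tr}\{CUS^4U^{\mathrm T}\}+\tfrac1{2m+4}\operatorname{tr}S^{2m+4}-\tfrac12\operatorname{tr}\{NRS^2R^{\mathrm T}\}.$$

At $U=[u_1,\dots,u_p]$ and $R=I$, the first derivatives in $U$ and $R$ vanish for every $S$. The Hessian is thus block diagonal.

The $U$ and $R$ blocks are Hessians of Brockett costs. They are diagonal in the basis of plane rotations, and (17) and (18) make their entries positive when $\lambda_1<\dots<\lambda_{p+1}$. The $S$ block is diagonal, and it is positive because

$$\partial f/\partial g_i=\tfrac12g_i(\lambda_i+g_i^m-N_i/g_i)$$

has positive derivative at its positive zero.

Finally, if $C$ is replaced by $C-tI$, then (16) gives $\|x_i\|\sim t^{1/(2m)}=t^{1/(D-3)}$ as $t\to\infty$. □

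## 6. Normalised limits and principal component flows

The limits of (1), (2) and (3) have lengths which depend on the eigenvalues. This section shows that the dependence is unavoidable.

**Theorem 14** (*No normalisation*). *The following hold for gradient flows of any degree.*

1. *If the flow is a minor component flow for $\mathscr C_\mu$, there is no constant which bounds the norm of almost every limit for every $C\in\mathscr C_\mu$.*
2. *If the flow is matrix-free and is a minor component flow for $\mathscr P$, it cannot be that almost every limit has orthonormal columns for every $C\in\mathscr P$.*

**Proof.** (1) Suppose such a constant exists. By Lemma 3, each $C\in\mathscr C_\mu$ has a global minimiser in a fixed ball. Hence $\varphi(C)\ge-a(1+\|C\|_2)$ for a constant $a$, where $\|\cdot\|_2$ is the spectral norm.

Given a unit vector $w$, choose $C\in\mathscr C_\mu$ with top eigenvector $w$. Both $C+tww^{\mathrm T}$ and $C-tI$ lie in $\mathscr C_\mu$ for large $t$. Apply $f\ge\varphi$ to each, divide by $t$, and let $t\to\infty$. For every $X$, this gives

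$$w^{\mathrm T}M(X)w\ge-a,\qquad\operatorname{tr}M(X)\le a.$$

The polynomial matrix $M$ is therefore bounded, so $M=M(0)=0$ and the cost does not depend on $C$. By Lemma 3, any two matrices in $\mathscr C_\mu$ then share an eigenvector, which is false.

(2) Fix $C\in\mathscr P$. The matrices $tC$ with $t>0$ share a finite set of orthonormal minor frames. If almost all limits were orthonormal, Lemma 3 would make one such frame $X$ a global minimiser for arbitrarily large $t$. For these $t$,

$$P(X)+t\operatorname{tr}\{CM(X)\}\le f(0,tC)=0.$$

Proposition 11(1) then forces $M(X)=0$, contradicting Proposition 11(2). □

The principal component analogue of part (2) is false, already for $p=1$. For positive definite $C$, Xu's matrix-free cost $(x^{\mathrm T}x-2)\,x^{\mathrm T}Cx$ [16] has compact sub-level sets. Its critical points are the origin and the unit eigenvectors, and only the principal eigenvectors have positive semi-definite Hessian. By Lemma 2, almost every solution converges to a unit principal eigenvector. It was remarked in [13] that minor component flows have proved harder to design than principal component flows. Theorem 14(2) gives one precise sense in which the minor component problem is harder.

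The proofs of Proposition 11 and Theorems 12 and 14 use the dynamics only through Lemma 3. With limits replaced by minimisers, they apply to any cost (4) whose global minimisers exist and are minor frames, whatever algorithm is used to minimise it.

## 7. Conclusion

Among polynomial flows affine in $C$, with $p<n$, the spectral condition of flow (1) was shown to be removable. A gradient flow achieves this in degree three if the trace is available, and needs exactly degree five if only $CX$ is. Normalised limits on $\mathscr C_\mu$ are impossible for gradient flows of any degree.

Quadratic flows were excluded under three restrictions: $n$ is large relative to $p$, the convergence is exponential, and $C$ enters only through $CX$ and $\operatorname{tr}C$. The value of $n_0(p)$ given by the proof is large, and it remains open whether these restrictions can be dropped.

## Appendix A. Proof of Lemma 5

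The argument adapts Atiyah's method for proving non-immersion theorems [3] to a finite cover. Let $L$ be the tautological line bundle on $\mathbb{RP}^m$, and put $z=[L\otimes\mathbb C]-1$ in complex K-theory. Three published facts are used.

- The class $z$ satisfies $z^2=-2z$ and has additive order $2^{\lfloor m/2\rfloor}$ [2, Theorem 7.3].
- The operations $\gamma^k$ are natural, the series $\gamma_t=\sum_k\gamma^kt^k$ takes sums to products, and $\gamma_t(z)=1+tz$. For a vector bundle $\eta$, one has $\gamma^k([\eta]-\operatorname{rank}\eta)=0$ whenever $k>\operatorname{rank}\eta$ [4, Section 3.1].
- If closed sets $A_1,\dots,A_J$ cover a compact Hausdorff space and the class $\alpha_j$ restricts to zero on $A_j$, then $\alpha_1\cdots\alpha_J=0$. This follows from the product on relative K-groups [4, Section 2.6].

Let $U_j\subset\mathbb{RP}^m$ be the open set of lines $[v]$ for which $\beta_j(\cdot,v)$ is injective. By hypothesis these sets cover $\mathbb{RP}^m$. Shrink them to a closed cover $A_j\subset U_j$.

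Each $e\in E_j$ defines a section $v\mapsto\beta_j(e,v)$ of the bundle $\operatorname{Hom}(L,\mathbb R^n)\cong nL$. Over $A_j$, a basis of $E_j$ gives pointwise independent sections. Hence $nL$ splits over $A_j$ as a trivial bundle plus a bundle of rank at most $r$. It follows that

$$\gamma^{r+1}(nz)=\binom n{r+1}z^{r+1}$$

restricts to zero on every $A_j$. Its $J$th power is therefore zero, that is,

$$\binom n{r+1}^J2^{J(r+1)-1}z=0.$$

The coefficient is a positive integer because $n>r$, and it is at most $(2n)^{J(r+1)}$. It must be divisible by $2^{\lfloor m/2\rfloor}$, which proves the lemma. □

## References

[1] P.-A. Absil, K. Kurdyka, On the stable equilibrium points of gradient systems, Systems Control Lett. 55 (2006) 573–577.

[2] J.F. Adams, Vector fields on spheres, Ann. of Math. 75 (1962) 603–632.

[3] M.F. Atiyah, Immersions and embeddings of manifolds, Topology 1 (1962) 125–132.

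[4] M.F. Atiyah, K-Theory, Benjamin, New York, 1967.

[5] R.W. Brockett, Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems, Linear Algebra Appl. 146 (1991) 79–91.

[6] T. Chen, S. Amari, Unified stabilization approach to principal and minor components extraction algorithms, Neural Networks 14 (2001) 1377–1387.

[7] B. Gao, S. Vary, P. Ablin, P.-A. Absil, Optimization flows landing on the Stiefel manifold, arXiv:2202.09058, 2022.

[8] W. Gao, Y. Li, H. Shen, Weighted trace-penalty minimization for full configuration interaction, arXiv:2301.07270, 2023.

[9] M.A. Hasan, Diagonally weighted and shifted criteria for minor and principal component extraction, in: Proceedings of the International Joint Conference on Neural Networks, 2005, pp. 1251–1256.

[10] X. Kong, C. Hu, C. Han, A dual purpose principal and minor subspace gradient flow, IEEE Trans. Signal Process. 60 (2012) 197–210.

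[11] J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, B. Recht, First-order methods almost always avoid strict saddle points, Math. Program. 176 (2019) 311–337.

[12] S. Łojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, Seminari di Geometria, 1983, pp. 115–117.

[13] J.H. Manton, U. Helmke, I.M.Y. Mareels, A dual purpose principal and minor component flow, Systems Control Lett. 54 (2005) 759–769.

[14] E. Oja, Neural networks, principal components, and subspaces, Int. J. Neural Systems 1 (1989) 61–68.

[15] J.J. Ryu, S. Zhou, G.W. Wornell, Revisiting orbital minimization method for neural operator decomposition, arXiv:2510.21952, 2025.

[16] L. Xu, Least mean square error reconstruction principle for self-organizing neural-nets, Neural Networks 6 (1993) 627–648.

[17] S. Yoshizawa, Singularities of the Oja–Brockett flow, arXiv:2612.14647, 2026.

[18] S. Yoshizawa, U. Helmke, K. Starkov, Convergence analysis for principal component flows, Int. J. Appl. Math. Comput. Sci. 11 (2001) 223–236.
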